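# E-Optimality in Paired Comparison Experiments with Interactions of Any Order and the Diametric Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much information a paired comparison design can guarantee for all effects at once, when $K$ attributes have $v$ levels each and up to $t$ of them may interact. With orthonormal coding, random pairing has information matrix $2\,\mathbf{Id}$. We show for all $K$, $v$ and $t\le K$ that the largest minimal eigenvalue of an approximate design lies between $2+2/(3A-1)$ and $2+2/(A-1)$. Here $A$ is the largest size of a set of alternatives of diameter at most $t$. An orthogonal design on at most $t$ comparison depths meets the lower bound. It is exactly $E$-optimal for $t\le3$, for $v=2$ and $t\le5$, and for any fixed $t$ and $v$ when $K$ is large. The proof also determines, for all parameters and up to an absolute constant factor, the largest probability that $K$ equiprobable $t$-wise independent events all occur.

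## 1 Introduction

In a paired comparison experiment a respondent states how much one alternative is preferred to another, where both are described by the levels of $K$ attributes. The linear model for these differences also governs the design of binary choice experiments under indifference (see Großmann and Schwabe, 2015).

$D$-optimal designs have been derived for one order of interaction at a time. First-order interactions were treated by van Berkum (1987) and Graßhoff et al. (2003), second-order interactions by Nyarko and Schwabe (2018) and Nyarko (2019a), and third-order interactions by Nyarko (2019b). Nyarko and Schwabe found that effects of different orders call for different pairs, so that no design is best for all of them. The $D$-criterion settles this conflict at a price. In their model it leaves the first-order interactions with information of order $1/K$ (Theorem 6 below).

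Our aim is to find out how much information can be guaranteed for all effects simultaneously, which is the $E$-criterion. For every order of interaction and every common number of levels, we determine the possible gain over random pairing within a factor of about three. The gain is governed by the extremal sets in the diametric theorem of Ahlswede and Khachatrian (1998). For each fixed order and number of levels, and sufficiently many attributes, we obtain an exactly $E$-optimal design.

The design problem leads to a long-standing question in probability. How likely can it be that $K$ events of probability $\theta$ all occur, if any $t$ of them are independent?

- Exact answers are known for small $t$ (Boros and Prékopa, 1989) and for $\theta$ near $0$ or $1$ (Berend et al., 2024).
- Benjamini et al. (2012) gave a general upper bound.
- The closest earlier work is the lower bound of Peled et al. (2011), which is asymptotically sharp for fixed $t$. It requires $t$ to be at most a small multiple of $K\theta(1-\theta)$, and it loses a factor exponential in $t$ when these two quantities are proportional.

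Theorem 3 gives the answer within an absolute constant factor for all $K$, $t$ and $\theta$, and within a factor $1+o(1)$ whenever $t=o(K\theta(1-\theta))$. Like Peled et al., we start from the known fact that for even $t$ an extremal polynomial has the form $Q(x)Q(x-1)$. They perturb its zeros to compare it with a square. We instead treat its expectation as a quadratic form in $Q$. This form is tridiagonal in a suitable basis and is positive definite up to a threshold for $t$. Beyond the threshold we reduce the problem exactly to a smaller one.

Section 2 fixes the setting and Section 3 the model. The results are stated in Section 4 and discussed in Section 5. The longer proofs are collected in the Appendix.

## 2 General setting

An alternative is an element $\mathbf i=(i_1,\dots,i_K)$ of $\mathcal I=\{1,\dots,v\}^K$, where $v\ge2$. Presenting the pair $(\mathbf i,\mathbf j)\in\mathcal X=\mathcal I\times\mathcal I$ yields the observation
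$$Y(\mathbf i,\mathbf j)=(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top\boldsymbol\beta+\varepsilon ,$$
with uncorrelated errors of constant variance. An approximate design $\xi$ is a probability measure on $\mathcal X$, and its information matrix is
$$\mathbf M(\xi)=\sum_{(\mathbf i,\mathbf j)\in\mathcal X}\xi(\mathbf i,\mathbf j)\,(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))(\mathbf f(\mathbf i)-\mathbf f(\mathbf j))^\top .$$
Let $\lambda(\xi)$ be the smallest eigenvalue of $\mathbf M(\xi)$ and let $\lambda^*=\max_\xi\lambda(\xi)$. A design is *$E$-optimal* if $\lambda(\xi)=\lambda^*$. We call it *orthogonal* if $\mathbf M(\xi)$ is a multiple of the identity.

**Example 1.** *One attribute.* Choose contrasts $g_1,\dots,g_{v-1}$ that have mean zero and are orthonormal under the uniform distribution on the levels. For $v=2$ this is effect coding. If $(i,j)$ is uniform on the pairs of distinct levels, then $g_a(i)g_{a'}(j)$ has mean $-1/(v-1)$ for $a=a'$ and mean $0$ otherwise. This design is therefore orthogonal, with $\lambda=2+2/(v-1)$.

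## 3 Model with interactions of any order

Fix $1\le t\le K$. The components of $\mathbf f(\mathbf i)$ are all products $\prod_{k\in S}g_{a_k}(i_k)$ over sets $S$ of between $1$ and $t$ attributes. Thus $v=2$, $t=3$ is the model of Nyarko and Schwabe (2018).

These products are orthonormal under the uniform distribution on $\mathcal I$. Hence $\lambda(\xi)$ does not depend on the choice of contrasts: it is the least mean squared utility difference under $\xi$ among all utilities of variance one. The uniform design on $\mathcal X$, which pairs alternatives at random, has $\mathbf M=2\,\mathbf{Id}$.

Put
$$\theta=1/v,\qquad b=(1-\theta)/\theta,\qquad p_r=\binom Kr b^r,\qquad B_e(K)=p_0+\dots+p_e .$$
There are $p_r$ effects that involve exactly $r$ attributes. Let $X$ be binomial with parameters $K$ and $1-\theta$. The Krawtchouk polynomials $\mathcal K_r$ are defined by
$$\sum_r\mathcal K_r(x)z^r=(1+bz)^{K-x}(1-z)^x.\tag{1}$$
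They are orthogonal with respect to the distribution of $X$, and $\mathbb E\,\mathcal K_r(X)^2=\mathcal K_r(0)=p_r$. Finally, let
$$A=\max_{0\le e\le t/2}\ \theta^{-(t-2e)}\,B_e(K-t+2e).\tag{2}$$
All these definitions make sense for any $0<\theta<1$.

For $\theta=1/v$ the $e$th term in (2) counts the alternatives that differ from a fixed one in at most $e$ of the first $K-t+2e$ attributes. Any two of them differ in at most $t$ attributes. The diametric theorem says that no set with this property has more than $A$ elements (Kleitman, 1966, for $v=2$; Ahlswede and Khachatrian, 1998; Frankl and Tokushige, 1999). Our proofs use only formula (2).

## 4 Optimal designs

The comparison depth of a pair is the number of attributes in which its alternatives differ. Let $\bar\xi_d$ be uniform on the pairs of depth $d$. Permutations of levels and of attributes transform $\mathbf f$ orthogonally, and $\lambda$ is concave. Averaging over these permutations therefore does not decrease $\lambda$, and it leaves the information matrix of an orthogonal design unchanged. So we may restrict attention to invariant designs $\bar\xi=\sum_dw_d\bar\xi_d$.

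**Lemma 1.** *The matrix $\mathbf M(\bar\xi)$ is diagonal. Its entry for an effect of $r$ attributes is $h_r(\bar\xi)=\sum_dw_dh_r(d)$, where $h_r(d)=2(1-\mathcal K_r(d)/p_r)$.*

*Proof.* Under $\bar\xi_d$, condition on the set $D$ of attributes that differ. By Example 1, two different regression functions evaluated at $\mathbf i$ and $\mathbf j$ are uncorrelated. A single one, belonging to the set $S$, has correlation $(-1/b)^{|S\cap D|}$. By (1), the average of this over $D$ is $\mathcal K_r(d)/p_r$. ∎

For $0\le t\le K$ and $0<\theta<1$, let $m=m(K,t)$ be the maximum of $\nu(0)$ over all distributions $\nu$ on $\{0,\dots,K\}$ with the same first $t$ moments as $X$. By symmetrization, $m$ is the largest probability that $K$ events which are $t$-wise independent and have probability $\theta$ all occur. The distribution $\nu$ is that of the number of events that fail.

Call a polynomial $P$ *feasible* if it has degree at most $t$, satisfies $P(0)=1$ and is non-negative on $\{1,\dots,K\}$. Write $P=\sum_rc_r\mathcal K_r$, so that $c_0=\mathbb EP(X)$. We call $P$ *extremal* if it minimizes $c_0$ among feasible polynomials, and *positive definite* if all $c_r\ge0$. The next lemma is classical (see Prékopa, 1990; Peled et al., 2011).

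**Lemma 2.** *Every extremal polynomial has mean $m$ and vanishes at each $x\ge1$ in the support of an optimal $\nu$. The extremal polynomials form a polytope whose vertices have the form*
$$P_Z(x)=\prod_{z\in Z}(1-x/z),\qquad Z\subseteq\{1,\dots,K\},\quad |Z|=t .$$
*For odd $t$ the set $Z$ contains $K$. For even $t$ it is a disjoint union of pairs $\{a,a+1\}$.*

*Proof.* The first sentence is linear programming duality. The set of extremal polynomials is bounded, because $X$ takes all of its $K+1>t$ values with positive probability. A vertex satisfies $t$ of the inequalities with equality, so it is some $P_Z$. Since $P_Z$ changes sign at each zero, every maximal run of consecutive integers in $Z$ that avoids $K$ has even length. ∎

We first describe the best orthogonal design.

**Theorem 1.** *Let $\theta=1/v$, let $P_Z$ be extremal, and put*
$$w_z=\frac1{1-m}\,\mathbb E\Big[\frac Xz\prod_{z'\in Z\setminus\{z\}}\frac{X-z'}{z-z'}\Big],\qquad \xi^\circ=\sum_{z\in Z}w_z\bar\xi_z .$$
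*Then $\xi^\circ$ is an orthogonal design with $\lambda(\xi^\circ)=2/(1-m)$, and no orthogonal design has a larger $\lambda$. It uses at least $t/2$ and at most $t$ comparison depths. If some extremal polynomial is positive definite, then $\xi^\circ$ is $E$-optimal among all designs.*

*Proof.* Let $0\le\mu<1$ and $\nu=\mu\delta_0+(1-\mu)w$, where $\delta_0$ is the point mass at $0$. By Lemma 1, $\nu$ has the first $t$ moments of $X$ if and only if $h_r(\bar\xi)=2/(1-\mu)$ for $r=1,\dots,t$. So the best orthogonal design corresponds to $\mu=m$. An optimal $\nu$ is concentrated on $Z\cup\{0\}$, and Lagrange interpolation gives the weights.

If fewer than $t/2$ depths $z$ were used, then $x\prod_z(x-z)^2$ would have degree at most $t$ and mean zero under $\nu$. But its binomial mean is positive.

Finally, every feasible $P$ and every invariant design satisfy
$$\sum_{r\ge1}c_rp_rh_r(\bar\xi)=2\sum_dw_d(1-P(d))\le2,\qquad \sum_{r\ge1}c_rp_r=1-c_0 .$$
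Hence, in the manner of Delsarte (1973),
$$\lambda^*\le\frac2{1-c_0}\qquad\text{for every feasible positive definite }P.\tag{3}$$
This proves the last assertion. ∎

The set $Z$ can be found by a linear program in $K+1$ variables. Conversely, suppose that $P_Z$ is feasible and that an orthogonal design with $\lambda>2$ uses only depths in $Z$. Then the corresponding $\nu$ has $\nu(0)=\mathbb EP_Z(X)$, so this design is $\xi^\circ$.

We now turn to the size of $m$. The odd case of the following reduction is known (see Peled et al., 2011). The even case is what allows us to reach all $t$.

**Theorem 2.** *Let $0<\theta<1$ and $1\le t\le K$. If $t$ is odd, or if $t$ is even and $t>2\theta K$, then $m(K,t)=\theta\,m(K-1,t-1)$.*

**Theorem 3.** *There is an absolute constant $C$ such that, for all $0<\theta<1$ and $1\le t\le K$,*
$$\frac1{CA}\le m(K,t)\le\frac1A .$$
*If $\theta=1/2$ or $\theta\le1/3$, one may take $C=3$. Moreover, for all $\theta$,*
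$$m(K,t)\ge\Big(1-\frac t{K\theta(1-\theta)}\Big)\frac1A .$$

The upper bound is that of Benjamini et al. (2012), combined with conditioning on $t-2e$ of the events. The lower bounds are the new part, and they yield the main result on designs.

**Theorem 4.** *For all $v\ge2$ and $1\le t\le K$,*
$$2+\frac2{3A-1}\ \le\ \lambda(\xi^\circ)\ \le\ \lambda^*\ \le\ 2+\frac2{A-1}.$$
*If $tv/K\to0$, then both $\lambda(\xi^\circ)-2$ and $\lambda^*-2$ are asymptotically equivalent to $2/(A-1)$.*

Thus the possible gain over random pairing is of order $1/A$, although the model may have of the order of $A^2$ parameters.

There is also a combinatorial reading. Join two alternatives if they differ in more than $t$ attributes. The Lovász number of this graph equals $1/m$, by the linear programming formula of Schrijver (1979). Theorem 3 therefore shows that the eigenvalue method proves the diametric theorem within a factor of three for all parameters. The method was known to be exact when the term $e=0$ is maximal in (2) (Moon, 1982; see also Friedgut, 2008).

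In many cases the middle inequality of Theorem 4 is an equality.

**Theorem 5.** *The design $\xi^\circ$ is $E$-optimal, so that $\lambda^*=2/(1-m)$, in each of the following cases:*

(a) *$t\le3$, or $K-t<2(v-2)$;*

(b) *$v=2$ and $t\le5$;*

(c) *$K\ge K_0(t,v)$, for a threshold $K_0$ that depends only on $t$ and $v$.*

For second-order interactions of binary attributes the design has a closed form.

**Corollary 1.** *Let $v=2$ and $t=3\le K$. For even $K$ an $E$-optimal design is*
$$\xi^\circ=\tfrac{2K-2}{2K-1}\,\bar\xi_{K/2}+\tfrac1{2K-1}\,\bar\xi_K,\qquad \lambda^*=\tfrac{4K}{2K-1}.$$
*For odd $K$ an $E$-optimal design is*
$$\xi^\circ=\tfrac K{2K+1}\big(\bar\xi_{(K-1)/2}+\bar\xi_{(K+1)/2}\big)+\tfrac1{2K+1}\,\bar\xi_K,\qquad \lambda^*=\tfrac{4K+4}{2K+1}.$$

*Proof.* Lemma 1 shows that $h_1=h_2=h_3$, with the stated value. The depths lie in $Z=\{\lfloor K/2\rfloor,\lfloor K/2\rfloor+1,K\}$, and $P_Z$ is feasible. Now apply the remark after Theorem 1, and Theorem 5. ∎

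Table 1 lists designs for $t=4$, which can be verified in the same way.

**Table 1.** $E$-optimal designs for binary attributes and $t=4$

| $K$ | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|
| depths | 2, 4 | 2, 3, 4, 5 | 2, 3, 5, 6 | 3, 4, 5, 6 | 3, 4, 6, 7 | 4, 7 |
| ratio of weights | 2:1 | 30:20:15:12 | 3:10:6:1 | 20:5:4:10 | 14:21:14:6 | 7:4 |
| $1/m$ | 16 | 80/3 | 36 | 40 | 56 | 56 |
| $A$ | 16 | 22 | 29 | 37 | 46 | 56 |

For comparison we determine the $D$-optimal depths in the setting of Corollary 1.

**Theorem 6.** *Let $v=2$, $t=3$ and $K\ge4$. Put $d^*=(K-1)/2$ for odd $K$, $d^*=K/2$ for $K=4,6,8$, and $d^*=K/2-1$ for even $K\ge10$. Every $D$-optimal design $\xi$ uses exactly the depths $d^*$ and $K$, and it satisfies $\lambda(\xi)<12/(K-3)$.*

This confirms the conjecture of Nyarko and Schwabe (2018) except at $K=8$, where the intermediate depth is $4$ and not $3$. It also shows that the $E$-efficiency of their design is below $6/(K-3)$.

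## 5 Discussion

For second-order interactions of binary attributes, the $D$- and $E$-optimal designs use nearly the same comparison depths but very different weights. The $E$-optimal design gives pairs that differ in all attributes a weight of only about $1/(2K)$. For general $t$ the best orthogonal design needs at least $t/2$ depths. Theorem 4 also shows that random pairing is nearly $E$-optimal when $A$ is large.

We have not proved that $\xi^\circ$ is exactly $E$-optimal outside the cases of Theorem 5. It would suffice to show that some extremal polynomial is always positive definite. The best constant in Theorem 3 for $\theta=1/v$ is also open: by Table 1 it lies between $36/29$ and $3$. All design results concern approximate designs and full profiles.

## APPENDIX

We write $\langle F,G\rangle=\mathbb EF(X)G(X)$ and $\|F\|^2=\langle F,F\rangle$. Put $L=\mathcal K_0+\dots+\mathcal K_e$ and $B=B_e(K)$. Then
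$$\|L\|^2=L(0)=B,\qquad F(0)=\langle F,L\rangle\quad\text{if }\deg F\le e.\tag{4}$$

Multiplication by $1-x/K$ maps the feasible polynomials for $(K-1,t-1)$ bijectively onto those for $(K,t)$ that vanish at $K$. We call this *lifting*. It multiplies the binomial mean by $\theta$. It also preserves positive definiteness, because
$$(K-x)\,\mathcal K_j^{(K-1)}(x)=\theta\big[(K-j)\mathcal K_j(x)+(j+1)\mathcal K_{j+1}(x)\big],$$
where the superscript indicates the number of attributes.

### Proof of Theorem 2

By lifting, it suffices to find an extremal polynomial that vanishes at $K$. For odd $t$ this is Lemma 2.

Let $t=2e$ with $e>\theta K$. From (1),
$$\mathcal K_e(K)=(-1)^e\binom Ke,\qquad \mathcal K_e(K-1)=(-1)^e\binom Ke\Big(1-\frac e{\theta K}\Big).$$
Hence $\mathcal K_e$ has a zero $\zeta\in(K-1,K)$. The polynomial $\mathcal K_e(x)^2/(x-\zeta)$ has degree $t-1$. It has mean zero by orthogonality, and it is non-positive on $\{0,\dots,K-1\}$.

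Suppose an optimal $\nu$ had $\nu(K)=0$. Then $\nu$ would be concentrated on zeros of $\mathcal K_e$. This is impossible, since $\mathcal K_e^2$ has mean $p_e>0$ under $\nu$. So $\nu(K)>0$, and by Lemma 2 every extremal polynomial vanishes at $K$. ∎

### Proof of Theorem 3

By (4), the polynomial $L^2/B^2$ is feasible for $(K,2e)$ and has mean $1/B$. Take this polynomial for $K-t+2e$ attributes and lift it $t-2e$ times. For the best choice of $e$ the result has mean $1/A$, which proves the upper bound.

For the lower bounds, apply Theorem 2 as often as possible. This gives
$$m(K,t)=\theta^{t-2e}\,m(K',2e),\qquad K'=K-t+2e,\quad e\le\theta K'.$$
Here $e/(K'-e+1)\le t/K$, since $e\le t/2$. The case $e=0$ is trivial. Writing $K$ for $K'$, we may therefore assume $t=2e$ and $1\le e\le\theta K$. It remains to prove
$$mB\ge\frac1C\qquad\text{and}\qquad mB\ge1-\epsilon,\quad\text{where }\ \epsilon=(1+b)^2\frac{p_{e-1}}{p_e}=\frac e{\theta(1-\theta)(K-e+1)} .$$

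*Step 1: the quadratic form.* By Lemma 2 we have $m=\mathbb EP(X)/P(0)$ for some $P(x)=Q(x)Q(x-1)$ with $\deg Q=e$ and $P(0)>0$. Expand
$$Q=\sum_{j=0}^eu_j(\mathcal K_j-\mathcal K_{j-1}),$$
with the conventions $\mathcal K_{-1}=0$, $p_{-1}=0$ and $u_{e+1}=0$. By (1),
$$\mathcal K_j(x-1)-\mathcal K_{j-1}(x-1)=\mathcal K_j(x)+b\,\mathcal K_{j-1}(x).$$
With $U=\sum_ju_j\mathcal K_j$ and $U^+=\sum_ju_{j+1}\mathcal K_j$ we obtain $Q(x)=U-U^+$ and $Q(x-1)=U+bU^+$. Therefore
$$\mathbb EP(X)=\sum_{j=0}^ep_j(u_j-u_{j+1})(u_j+bu_{j+1}).\tag{5}$$

*Step 2: the bound $1-\epsilon$.* We may assume $\epsilon\le1$. Write
$$P=R^2-S^2,\qquad R=U+\tfrac{b-1}2U^+,\quad S=\tfrac{b+1}2U^+ .$$
The ratio $p_{j-1}/p_j$ increases with $j$, so $\|S\|\le\frac12\sqrt\epsilon\,\|U\|$. Also $\|U\|\le\|R\|+\|S\|$. Thus
$$\|S\|\le\frac{\sqrt\epsilon}{2-\sqrt\epsilon}\,\|R\|.\tag{6}$$
It follows that $\mathbb EP(X)\ge(1-\epsilon)\|R\|^2$. On the other hand, $P(0)\le R(0)^2\le B\|R\|^2$ by (4). Hence $mB\ge1-\epsilon$.

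*Step 3: the main inequality.* Put
$$n=K+1,\qquad \bar n=(1-\theta)n,\qquad \delta=1-\frac e{\bar n},\qquad y=\delta\sqrt{bn}=\frac{\bar n-e}{\sqrt{n\theta(1-\theta)}} .$$
We claim that, if $\delta>0$,
$$\frac1{mB}\le1+\sqrt{1+y^{-2}}.\tag{7}$$

Let $q_j=p_j+bp_{j-1}=\binom njb^j$ and $B'=\sum_{j\le e}q_j$. Then $B'\le(1+b)B$, and
$$p_j-p_{j-1}=q_j\Big(1-\frac j{\bar n}\Big),\qquad p_j-b^2p_{j-1}=q_j\Big(1-\frac{bj}{\bar n}\Big).\tag{8}$$
With all sums over $0\le j\le e$, define
$$\ell_1=\sum q_ju_j,\qquad \ell_2=\sum q_j\frac{e-j}{\bar n}u_j,\qquad T_1=\sum q_ju_j^2,\qquad T_2=\sum q_j\frac{e-j}{\bar n}u_j^2 .$$
Then $Q(-1)=\ell_1$ and $Q(0)=\delta\ell_1+\ell_2$.

For $j\le e$ we have $q_{j-1}/q_j\le\rho$, where $\rho=e/(b(n-e))<1$. So $\Sigma=\sum q_j(e-j)$ satisfies $\Sigma\le\rho(\Sigma+B')$, which means $\Sigma\le B'e/(bn\delta)$. Since $e\le\bar n$, the Cauchy–Schwarz inequality gives
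$$\ell_1^2\le(1+b)B\,T_1,\qquad bn\delta\,\ell_2^2\le(1+b)B\,T_2.\tag{9}$$

Suppose first that $b\le1$. Insert the identity
$$2(u-u')(u+bu')=(1-b)(u-u')^2+(1+b)(u^2-u'^2)$$
into (5), sum by parts and use (8). This gives
$$2\,\mathbb EP(X)\ge(1+b)(\delta T_1+T_2).$$

Suppose next that $b\ge1$. The identity
$$2b(u-u')(u+bu')=(b-1)(u+bu')^2+(1+b)(u^2-b^2u'^2)$$
gives in the same way
$$2b\,\mathbb EP(X)=(b-1)\|U+bU^+\|^2+(1+b)(\delta'T_1+bT_2),$$
where $\delta'=1-be/\bar n$. We have $\delta'\ge0$ because $e\le\theta K$. Moreover, $b-1+\delta'=b\delta$, and $\ell_1^2\le B\|U+bU^+\|^2$ by (4).

In both cases (9) now yields
$$2B\,\mathbb EP(X)\ge\alpha_1^2+\alpha_2^2,\qquad\text{where }\ \alpha_1=\sqrt\delta\,\ell_1,\quad \alpha_2=\sqrt{bn\delta}\,\ell_2 .$$
On the other hand,
$$2P(0)=2\alpha_1^2+2\alpha_1\alpha_2/y\le\big(1+\sqrt{1+y^{-2}}\big)(\alpha_1^2+\alpha_2^2).$$
This proves (7).

*Step 4: the constants.* If $\theta\le1/3$, then $b\ge2$ and $\delta\ge1-1/b\ge1/2$. So $y\ge1$, and (7) gives $1/(mB)\le1+\sqrt2$.

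If $\theta=1/2$, then $y=(n-2e)/\sqrt n$. For $y\ge4/5$ the right side of (7) is less than $3$. For $2e=K$ we have $m=2^{-K}$ and $B\ge2^{K-1}$. In the remaining case, $y<4/5$ and $2e<K$. The uniform distribution on binary words of even weight is $(K-1)$-wise independent, so $m\ge2^{1-K}$. Each binomial probability is at most $\sqrt{2/(\pi K)}$, and $K-2e-1\le\frac45\sqrt K$. Hence
$$mB\ge1-\Pr(e<X<K-e)\ge1-\tfrac45\sqrt{2/\pi}>\tfrac13 .$$

For general $\theta>1/3$, inequality (7) covers $y\ge1$. If $y<1$, then $e\ge\mathbb EX-\sqrt{2\operatorname{Var}X}$. Independent events give $mB\ge\theta^KB=\Pr(X\le e)$. By the Berry–Esseen theorem, this is at least a positive absolute constant once $\operatorname{Var}X$ exceeds some absolute constant $\sigma^2$. Otherwise $K(1-\theta)\le3\sigma^2$, and $\Pr(X\le e)\ge\theta^K\ge\exp(-9\sigma^2)$. ∎

### Proof of Theorem 4

For $\theta=1/v$ the Krawtchouk polynomials multiply according to
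$$\mathcal K_j\mathcal K_k=\sum_rN^r_{jk}\,\mathcal K_r .$$
Here $N^r_{jk}$ is the number of words of weight $j$ at distance $k$ from a fixed word of weight $r$ (Delsarte, 1973). In particular $L^2$ is positive definite, and so are its lifts. Applying (3) to the polynomial of mean $1/A$ from the previous proof gives the upper bound. The other assertions follow from Theorems 1 and 3. ∎

### Proof of Theorem 5

By Theorem 1 we need an extremal polynomial that is positive definite. Whenever Theorem 2 applies, such a polynomial for $(K-1,t-1)$ lifts to one for $(K,t)$.

*(a)* We show that every extremal polynomial has $c_t>0$, $c_1\ge0$ and $c_2\ge0$. The first inequality holds at each vertex $P_Z$, by comparing leading coefficients, and hence on the whole polytope.

Let $r\le\min(2,t)$, and let $\Delta$ be the forward difference operator. By the Rodrigues formula, $c_r$ is a positive multiple of the mean of $(-\Delta)^rP$ under the binomial distribution with parameters $K-r$ and $1-\theta$.

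Realize an optimal $\nu$ as the distribution of the sum of exchangeable $t$-wise independent bits $X_1,\dots,X_K$. Condition on $X_1=1$, and also on $X_2=0$ if $r=2$. The sum $W$ of the other bits then has binomial moments up to order $t-r$, which is the degree of $\Delta^rP$. Moreover, $P(W+1)=0$ by Lemma 2. Hence $-\Delta P(W)=P(W)\ge0$ for $r=1$, and $\Delta^2P(W)=P(W)+P(W+2)\ge0$ for $r=2$.

This settles $t\le3$. If $K-t<2(v-2)$, the repeated reduction ends with $e(v-2)\le K-t$. So $e\le1$, and lifting applies.

*(b)* Let $v=2$ and $t=2e$. Writing $|\cdot|$ for the weight of a binary word, we have
$$P(|\mathbf x|)=\sum_{\mathbf z\in\{0,1\}^K}c_{|\mathbf z|}(-1)^{\mathbf x\cdot\mathbf z}.$$
Append a parity bit to $\mathbf z$. The permutations of the $K+1$ positions then induce linear bijections of $\{0,1\}^K$ that preserve the set $\{|\mathbf z|\le2e\}$. Applied to the coefficients, such a bijection permutes the values of the function and fixes both $P(0)$ and $c_0$.

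Averaging over these bijections therefore gives another extremal polynomial. Its coefficients are
$$\bar c_{r-1}=\bar c_r=\frac{(K+1-r)c_r+rc_{r-1}}{K+1},\qquad r=2,4,\dots,2e.\tag{10}$$
For $t=4$ it is positive definite by the inequalities in (a). The case $t=5$ follows by lifting.

*(c)* By lifting we may assume $t=2e$. Fix $e$ and $v$, and let $K\to\infty$. Take $P=R^2-S^2$ as in the proof of Theorem 3, scaled so that $u_e=1$, and let $c_r$ denote its coefficients. Then
$$\eta=R-L=\sum_{j<e}\eta_j\mathcal K_j .$$

Since $m\le1/B$, we have $B(\|R\|^2-\|S\|^2)\le P(0)\le\langle R,L\rangle^2$. So the distance from $R$, and hence from $\eta$, to the line spanned by $L$ is at most $\|S\|$. As $\deg\eta<e$, this distance is at least $\|\eta\|\sqrt{p_e/B}=(1-o(1))\|\eta\|$. Combining this with (6) and $\|R\|\le\sqrt B+\|\eta\|$ gives
$$\max(\|\eta\|,\|S\|)\le(1+o(1))\,\frac v2\sqrt{p_{e-1}}.\tag{11}$$
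In particular, for $j<e$ the coefficients of $\mathcal K_j$ in $R$ and $S$ are $O(K^{(e-1-j)/2})$.

Counting words gives
$$N^r_{jk}=\sum\frac{r!}{a!\,a'!\,a''!}\,(v-2)^{a''}\binom{K-r}lb^l ,$$
summed over non-negative integers with $a+a'+a''=r$, $a+a''+l=j$ and $a'+a''+l=k$. Thus $N^r_{jk}=O(K^{\lfloor(j+k-r)/2\rfloor})$, and
$$c_r=N^r_{ee}+2\sum_{j<e}(1+\eta_j)N^r_{ej}+O(K^{e-1-r/2}).\tag{12}$$
The sum in (12) is $O(K^{e-(r+1)/2})$.

For even $r$ the term $N^r_{ee}$ has exact order $K^{e-r/2}$. So $c_r$ is eventually positive and of that order, while $c_{r-1}=O(K^{e-r/2})$. For $v=2$, formula (10) now completes the proof.

Let $v\ge3$ and $r=2s+1<2e$. By (a) we may assume $s\ge1$. Put
$$N=N^r_{e,e-1}\sim\binom rs\frac{(bK)^{e-s-1}}{(e-s-1)!}.$$
Then $N^r_{ee}\sim(v-2)(s+1)N$ and $\sum_{j<e}N^r_{ej}\sim N$.

Next consider the ratios $N^r_{ej}\sqrt{p_{e-1}/p_j}\,/N$ for $j<e$. They tend to zero unless $j=e-1-2i$ with $0\le i\le\min(s,e-s-1)$. In that case the limit is
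$$\frac{\binom r{s-i}}{\binom rs}\cdot\frac{(e-s-1)!}{(e-s-1-i)!}\sqrt{\frac{(e-1-2i)!}{(e-1)!}}\ \le\ \frac{\binom r{s-i}}{\binom rs}\ \le\ \Big(\frac s{s+2}\Big)^i ,$$
where the first inequality uses $i\le s$. The squares of these bounds sum to at most $(s+2)^2/(4(s+1))$. By (11), (12) and the Cauchy–Schwarz inequality,
$$\liminf_{K\to\infty}\frac{c_r}N\ \ge\ (v-2)(s+1)+2-\frac{v(s+2)}{2\sqrt{s+1}}\ \ge\ v\Big(1+\frac s3-\frac{s+2}{2\sqrt{s+1}}\Big).$$
The right side is positive for $s=1$ by inspection, and for $s\ge2$ because $2\sqrt{s+1}>3$. ∎

### Proof of Theorem 6

Let $p=p_1+p_2+p_3$. An invariant design has the variance function $V(d)=\sum_rp_rh_r(d)/h_r(\bar\xi)$. It is $D$-optimal if and only if $V\le p$, and then every $D$-optimal design uses only depths with $V(d)=p$ (Kiefer and Wolfowitz, 1960).

In the variable $z=K-2d$ we have
$$\mathcal K_1=z,\qquad \mathcal K_2=\frac{z^2-K}2,\qquad \mathcal K_3=\frac{z^3-(3K-2)z}6 .$$
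Put $x=K-2d^*\in\{0,1,2\}$. Let $\bar\xi=w\bar\xi_{d^*}+(1-w)\bar\xi_K$ maximize the determinant among such mixtures, and write $h_r=h_r(\bar\xi)$.

Non-singularity requires $w>0$. For $w=1$ we would have $h_1\le2$ and $h_3\le12/5$, and so $V(K)\ge2p_1+\frac53p_3>p$. This contradicts the choice of $w$. Hence $0<w<1$ and $V(d^*)=V(K)=p$. Comparing the two leading coefficients gives
$$p-V=\frac{(z+K)(z-x)(z-s+x)}{3h_3},\qquad\text{where }\ s=K-\frac{3h_3}{h_2}.$$
As $z$ moves in steps of two, $\bar\xi$ is $D$-optimal if $|s-2x|\le2$.

The equation $V(K)=p$ reads $p_1(4-h_1)/h_1+p_3(4-h_3)/h_3=p_2$. By Lemma 1,
$$p_1(4-h_1)=2w(K+x),\qquad p_3(4-h_3)=\tfrac13w(K+x)(K^2-Kx+x^2-3K+2),$$
$$p_2h_2=w(K^2-x^2),\qquad h_3-h_1=\frac{xh_2}{K-2}.$$
Substitution yields
$$(K-x)s=3K-8-x^2-\frac{18x}{(K-2)(K-s)-3x}.$$
The denominator equals $3(K-2)h_1/h_2>0$, so $s<3$. There are three cases.

- If $x=0$, then $s=3-8/K$, which lies in $[1,2]$ for $K=4,6,8$.
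- If $x=1$ and $K\ge5$, the denominator exceeds $3$, so $s>0$.
- If $x=2$ and $K\ge10$, the denominator exceeds $50$, so $s>2$.

Thus $\bar\xi$ is $D$-optimal in each case.

The optimal information matrix is unique, and it determines the first three moments of the comparison depth. Since $p-V$ has at most three zeros, the weights of the depths are unique as well. Finally, $\lambda\le h_2=3h_3/(K-s)<12/(K-3)$. ∎
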